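\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}

\begin{document}

\title[Kolmogorov's theorem on convex polyhedra]
{A short proof of Kolmogorov's second uniform limit theorem on convex polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sum of independent random vectors in $\R^d$, each lying in some ball of radius $\tau$ with probability at least $1-p$. G\"otze, Zaitsev and Zaporozhets showed that on intersections of $m$ half-spaces, enlarged by $\lambda$, such a sum has an infinitely divisible approximation with error $c_m(p+\exp(-\varepsilon_m\lambda/\tau))$. They deduced this from Zaitsev's multivariate version of Kolmogorov's theorem. We give a short self-contained proof, which needs neither that theorem nor the method of triangular functions. For the L\'evy-type distance the coefficient of $p$ that we obtain is linear in $m$.
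\end{abstract}

\maketitle

\section{Introduction}
Let $\xi_1,\dots,\xi_n$ be independent random variables with arbitrary distributions, and let
\[
S:=\xi_1+\dots+\xi_n.
\]
Kolmogorov's second uniform limit theorem says that $S$ is nearly infinitely divisible as soon as every summand is nearly constant. The latter property is measured by the \emph{concentration function}
\[
Q(\xi;\tau):=\sup_x\P[|\xi-x|\le\tau].
\]
Given $\tau>0$, put
\begin{equation}\label{p}
p:=\max_{1\le i\le n}\big(1-Q(\xi_i;\tau)\big).
\end{equation}
To compare two random variables we use the quantity
\begin{multline}\label{levy}
L_\lambda(\xi,\xi'):=\sup_x\max\{\P[\xi\le x]-\P[\xi'\le x+\lambda],\\
\P[\xi'\le x]-\P[\xi\le x+\lambda]\}
\end{multline}
and the \emph{L\'evy metric} $L:=\inf\{\lambda>0:L_\lambda\le\lambda\}$.

Kolmogorov~\cite{K56} found an infinitely divisible $\eta$ with
\[
L(S,\eta)\le c\big(p^{1/5}+\tau^{1/2}(|\log\tau|^{1/4}+1)\big),
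\]
where $c$ is an absolute constant. After improvements in~\cite{K63,IP}, the correct order was determined by Zaitsev and Arak~\cite{ZA}: one can achieve
\[
L(S,\eta)\le c\big(p+\tau(|\log\tau|+1)\big).
\]
The scale-invariant form of this bound, given in~\cite{Z84}, is
\begin{equation}\label{one}
L_\lambda(S,\eta)\le c\big(p+\exp(-\varepsilon\lambda/\tau)\big),\qquad\lambda>0,
\end{equation}
with an absolute constant $\varepsilon>0$. The monograph~\cite{AZ} contains a full account of the one-dimensional theory.

\section{Higher dimensions}\label{high}
From now on $\xi_1,\dots,\xi_n$ are independent random vectors in $\R^d$, and $S$, $Q$, $p$ are defined as above with the Euclidean norm. The symbols $c_d,\varepsilon_d,c_m,\varepsilon_m$ stand for positive constants which depend only on the subscript and may change from line to line. Write $B^\lambda:=\{x:\operatorname{dist}(x,B)<\lambda\}$ and
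\begin{multline}\label{prokh}
\pi_\lambda(\xi,\xi'):=\sup_B\max\{\P[\xi\in B]-\P[\xi'\in B^\lambda],\\
\P[\xi'\in B]-\P[\xi\in B^\lambda]\},
\end{multline}
where $B$ ranges over the Borel sets. By $e(\xi)$ we mean the sum of a Poisson number, with mean one, of independent copies of $\xi$. This \emph{compound Poisson} vector is infinitely divisible, and it is always taken to be independent of all other vectors under consideration.

Zaitsev~\cite{Z89} proved~\eqref{one} in $\R^d$, with constants depending on $d$ and with~\eqref{levy} read coordinatewise. G\"otze, Zaitsev and Zaporozhets~\cite{GZZ} then passed from orthants to the class $\mathcal P_m$ of polyhedra
\begin{equation}\label{poly}
P=\{x\in\R^d:\langle x,t_j\rangle\le b_j,\ j=1,\dots,m\},\qquad |t_j|=1,\ b_j\in\R.
\end{equation}
Let $P_\lambda$ be obtained from~\eqref{poly} by adding $\lambda$ to every $b_j$. Note that $P^\lambda\subset P_\lambda$.

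\begin{definition}[\cite{GZZ}]
Define $\pi_{\lambda,m}$ by restricting the supremum in~\eqref{prokh} to $B=P\in\mathcal P_m$. Define $L_{\lambda,m}$ in the same way with $P_\lambda$ in place of $P^\lambda$, the supremum being taken over all representations~\eqref{poly}. Finally, put
\begin{gather*}
L_m:=\inf\{\lambda>0:L_{\lambda,m}\le\lambda\},\qquad
\pi_m:=\inf\{\lambda>0:\pi_{\lambda,m}\le\lambda\},\\
\rho_m(\xi,\xi'):=\sup_{P\in\mathcal P_m}\big|\P[\xi\in P]-\P[\xi'\in P]\big|.
\end{gather*}
\end{definition}

The main result of~\cite{GZZ} is that~\eqref{one} holds for $L_{\lambda,m}$ and $\pi_{\lambda,m}$, with constants depending on $m$ alone. The proofs known to us, in~\cite{GZZ} and in its sequel~\cite{GZ20}, are reductions to the theorem of~\cite{Z89}, which carries the difficulty. As explained in~\cite[Lemmas 2, 3, 5, 6]{GZ20}, that theorem in turn rests on three results of Zaitsev:
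\begin{enumerate}
\item[(a)] a compound Poisson approximation with error $c_dp$ for summands which vanish with probability at least $1-p$, see~\cite{Z83,Z89}, obtained by Arak's method of triangular functions and its multivariate extension~\cite{Z87t};
\item[(b)] a Gaussian approximation with exponentially small error in $\pi_\lambda$ for bounded summands, see~\cite{Z87};
\item[(c)] an inequality which allows one to treat the small and the large parts of the summands as independent.
\end{enumerate}

\section{Main results}
We prove the two theorems of~\cite{GZZ} without using any of the results mentioned so far. In both statements $\xi_1,\dots,\xi_n\in\R^d$ are arbitrary independent random vectors, $\tau>0$, and $p$ is given by~\eqref{p}. The infinitely divisible vector $\eta$ is defined in~\eqref{eta} below; it does not depend on $m$ or $\lambda$.

\begin{theorem}\label{thL}
For all $m\in\N$ and $\lambda>0$,
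\begin{align*}
L_m(S,\eta)&\le c_m\big(p+\tau(|\log\tau|+1)\big),\\
L_{\lambda,m}(S,\eta)&\le 350\,mp+c_m\exp(-\varepsilon_m\lambda/\tau).
\end{align*}
\end{theorem}

\begin{theorem}\label{thpi}
For all $m\in\N$ and $\lambda>0$,
\begin{align*}
\pi_m(S,\eta)&\le c_m\big(p+\tau(|\log\tau|+1)\big),\\
\pi_{\lambda,m}(S,\eta)&\le c_m\big(p+\exp(-\varepsilon_m\lambda/\tau)\big).
\end{align*}
\end{theorem}

In the arXiv text of~\cite{GZZ} the second theorem is printed with $L$ in place of $\pi$. We state the stronger form which is proved there, cf.~\cite[Theorem~3]{GZ20}.

Both theorems follow quickly from two propositions. The first takes the place of~(a).

\begin{proposition}\label{rare}
If $Y_1,\dots,Y_n\in\R^d$ are independent and $\P[Y_i\ne0]\le p$ for all $i$, then for every $m\in\N$
\[
\rho_m\Big(\sum_{i=1}^nY_i,\ \sum_{i=1}^ne(Y_i)\Big)\le350\,mp.
\]
\end{proposition}

With an unspecified constant $c_m$ this bound is known, see~\cite[Theorem~2]{GZ18}; we have not met the linear dependence on $m$ in the literature. The second proposition takes the place of both (b) and~(c).

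\begin{proposition}\label{gauss}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs of random vectors in $\R^d$ with $|X_i|\le\tau$ and $\E[X_i\mid Y_i]=0$. Put $X:=\sum X_i$ and $Y:=\sum Y_i$. Let $Z$ be a centered Gaussian vector, independent of the pairs, with the same covariance matrix as $X$. Then for all $\lambda>0$
\[
\pi_\lambda(X+Y,Z+Y)\le c_d\exp(-\varepsilon_d\lambda/\tau).
\]
\end{proposition}

For Proposition~\ref{rare} we divide the summands at random into two groups. The two partial sums are almost independent on product sets, and the event that their total lies in a polyhedron is a union of cells of a partition into product sets with entropy $O(m)$. So the two sums can be made independent at a cost $O(mp)$. This halves $p$, and iteration leads to the compound Poisson law. The ingredients come from other fields. The bound on product sets is a hypercontractive inequality, proved by the usual passage from two points to products~\cite{Bon,AG}. The principle that a simple partition into product sets cannot detect a weak correlation is familiar in communication complexity~\cite{HLPS,ST}, and~\cite{ST} uses hypercontractivity for this purpose. Cutting at medians is a standard device; see~\cite{APPRS} for a far more general version.

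For Proposition~\ref{gauss} we rotate $X$ into $Z$ and bound the velocity of the resulting flow of distributions. This scheme goes back to Otto and Villani~\cite{OV}. It was combined with exchangeable pairs by Bonis~\cite{Bonis} and by Fang and Koike~\cite{FK}, and Fang, Su, Wang and Wang~\cite{FSWW} recently obtained Wasserstein bounds of this kind for arbitrary covariance matrices. In place of the Hermite expansions of these papers we use the closed formula~\eqref{tanh}, which is based on Barker's acceptance probability~\cite{Barker}. The dependence between $X$ and $Y$ then requires no extra work.

The propositions are proved in Sections~\ref{secrare} and~\ref{secgauss}, after the theorems have been deduced from them.

\section{Remark on the approximating distribution}
The function $x\mapsto\P[|\xi_i-x|\le\tau]$ is upper semicontinuous and vanishes at infinity, so it attains its positive supremum. Let $B_i$ be a closed ball of radius $\tau$ with $\P[\xi_i\in B_i]=Q(\xi_i;\tau)$, and put
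\begin{gather*}
a_i:=\E[\xi_i\mid\xi_i\in B_i],\\
X_i:=(\xi_i-a_i)\mathbf 1\{\xi_i\in B_i\},\qquad
Y_i:=(\xi_i-a_i)\mathbf 1\{\xi_i\notin B_i\}.
\end{gather*}
Since $a_i\in B_i$, we have $Y_i=0$ exactly when $\xi_i\in B_i$. Hence the independent pairs $(X_i,Y_i)$ satisfy
\begin{equation}\label{pairs}
|X_i|\le2\tau,\qquad\E[X_i\mid Y_i]=0,\qquad\P[Y_i\ne0]\le p.
\end{equation}
With $a:=\sum a_i$ and with $X,Y,Z$ as in Proposition~\ref{gauss}, we have $S=a+X+Y$. Define
\begin{equation}\label{eta}
S':=a+Z+Y,\qquad\eta:=a+Z+\sum_{i=1}^ne(Y_i).
\end{equation}
The vector $\eta$ is infinitely divisible. This choice of approximation is due to Kolmogorov~\cite{K56}; on polyhedra it was considered in~\cite{GZ20}.

We shall reach $e(\xi)$ by thinning. Take $2^k$ independent copies of $\xi$, keep each of them independently with probability $2^{-k}$, replace the others by zero, and call the sum $e_k(\xi)$. These vectors are also taken to be independent of everything else. The number of copies kept is binomial and converges in total variation to the Poisson law with mean one. Therefore
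\begin{equation}\label{thin}
e_k(\xi)\to e(\xi)\quad\text{in total variation as }k\to\infty.
\end{equation}

\section{Proof of Theorems~\ref{thL} and~\ref{thpi}}
Fix a polyhedron $P$ with a representation~\eqref{poly}. The numbers $\langle x,t_j\rangle$ and $\operatorname{dist}(x,P)$ do not change when $x$ and $P$ are projected orthogonally onto the span of $t_1,\dots,t_m$. This projection preserves~\eqref{pairs} and~\eqref{eta}, which are all that we use. So we may assume that $d\le m$. The two propositions now give
\begin{equation}\label{two}
\pi_\lambda(S,S')\le c_m\exp(-\varepsilon_m\lambda/\tau),\qquad
\rho_k(S',\eta)\le350\,kp
\end{equation}
for all $\lambda>0$ and $k\in\N$. For the second bound we conditioned on $Z$ and used the translation invariance of $\mathcal P_k$.

In each theorem it suffices to prove the second inequality. Indeed, for
\[
\lambda:=c_m(p+\tau)+\varepsilon_m^{-1}\tau|\log\tau|
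\]
we have $c_m(p+\exp(-\varepsilon_m\lambda/\tau))\le c_m(p+\tau)\le\lambda$.

\begin{proof}[Proof of Theorem~\ref{thL}]
Since $P^\lambda\subset P_\lambda\in\mathcal P_m$, passing through $S'$ shows that both $\P[S\in P]-\P[\eta\in P_\lambda]$ and $\P[\eta\in P]-\P[S\in P_\lambda]$ are at most $\pi_\lambda(S,S')+\rho_m(S',\eta)$. It remains to apply~\eqref{two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thpi}]
We may suppose that $P\ne\varnothing$. Let
\[
\kappa:=\lambda/(\sqrt m+1),\qquad P':=P+[-\kappa,\kappa]^d,
\]
so that $P^\kappa\subset P'$ and $(P')^\kappa\subset P^\lambda$. The set $P'\ne\R^d$ is a full-dimensional polyhedron, and each of its facets is the sum of a face of $P$ and a face of the cube. There are at most $2^m\cdot3^d\le6^m$ such pairs of non-empty faces, so $P'\in\mathcal P_{6^m}$. Passing through $S'$ again, we get
\begin{equation}\label{sandwich}
\P[S\in P]-\Delta\le\P[\eta\in P']\le\P[S\in P^\lambda]+\Delta,
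\end{equation}
where $\Delta:=\pi_\kappa(S,S')+\rho_{6^m}(S',\eta)$. As $P\subset P'\subset P^\lambda$, the theorem follows from~\eqref{two}.
\end{proof}

\begin{remark}
The bounds of Theorem~\ref{thpi}, and so the same bounds for $L_m$ and $L_{\lambda,m}$, also hold for the accompanying vector $\eta_0:=\sum[a_i+e(\xi_i-a_i)]$ used in~\cite{GZZ}. Since at most one of $X_i,Y_i$ is non-zero, $\eta_0$ is distributed as $a+\sum e(X_i)+\sum e(Y_i)$. The vector $\sum_ie_k(X_i)$ has the same covariance matrix as $Z$ and consists of independent centered terms bounded by $2\tau$. After the projection above, Proposition~\ref{gauss} (with zero second components) and~\eqref{thin} give
\[
\Delta_0:=\pi_\kappa(\eta_0,\eta)\le c_m\exp(-\varepsilon_m\lambda/\tau).
\]
Now~\eqref{sandwich} also holds with $\eta_0,\Delta_0$ in place of $S,\Delta$, and the two versions together give the claim.
\end{remark}

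\section{Proof of Proposition~\ref{rare}}\label{secrare}
We assume that $p\le1/14$, the bound being trivial otherwise. Let $\beta_1,\dots,\beta_n$ be uniform on $\{0,1\}$, independent of each other and of the $Y_i$, and put
\[
U:=\sum_{i=1}^n\beta_iY_i,\qquad V:=\sum_{i=1}^n(1-\beta_i)Y_i,\qquad r:=\frac1{1-2p}\le\frac76.
\]
Let $\nu$ be the joint law of $(U,V)$ and $\mu$ the product of its marginals. A \emph{rectangle} is a set $A\times B$ with Borel $A,B\subset\R^d$. We write $\|\cdot\|_r$ for the $L^r$ norm and use the convention $0\log0=0$.

\begin{lemma}\label{hyper}
For every rectangle $R$ we have $\nu(R)^r\le\mu(R)$.
\end{lemma}

\begin{proof}
It is enough to show that for bounded Borel functions $f,g\ge0$
\begin{equation}\label{hc}
\E f(U)g(V)\le\|f(U)\|_r\,\|g(V)\|_r.
\end{equation}
If two independent pairs $(U',V')$ and $(U'',V'')$ have this property, then so does their sum. To see this, apply it to $(U'',V'')$ with $(U',V')$ fixed, and then to $(U',V')$ with the functions $x\mapsto\|f(x+U'')\|_r$ and $y\mapsto\|g(y+V'')\|_r$. We may therefore take $n=1$ and $s:=\P[Y_1\ne0]/2>0$.

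At most one of $U,V$ is now non-zero. Hence replacing $f$ outside the origin by the constant $\E[f(Y_1)\mid Y_1\ne0]$ preserves the left side of~\eqref{hc}, and by Jensen's inequality it does not increase the right side. The same is true for $g$. Thus we may regard $f$ and $g$ as functions on the two-point space $\{0,1\}$ with weights $1-s$ and $s$. By homogeneity we may assume that $\E f=\E g=1$. Then
\[
u:=\big(\sqrt{(1-s)f_0},\sqrt{sf_1}\big),\qquad v:=\big(\sqrt{(1-s)g_0},\sqrt{sg_1}\big)
\]
are unit vectors. The left side of~\eqref{hc} is $(1-2s)f_0g_0+sf_1g_0+sf_0g_1$. Subtracting $\E f\,\E g=1$, we find
\begin{align*}
\E f(U)g(V)-1&=s^2(f_1g_0+f_0g_1-f_0g_0-f_1g_1)\\
&\le s^2\big(\sqrt{f_1g_0}-\sqrt{f_0g_1}\big)^2
=\frac s{1-s}\det(u,v)^2\le p\,|u-v|^2.
\end{align*}
Since $(\sqrt x-1)^2\le x\log x-x+1$ for $x\ge0$,
\begin{align*}
|u-v|^2=\E(\sqrt f-\sqrt g)^2&\le2\E(\sqrt f-1)^2+2\E(\sqrt g-1)^2\\
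&\le2\E f\log f+2\E g\log g.
\end{align*}
Consequently,
\[
\E f(U)g(V)\le\exp(2p\,\E f\log f)\exp(2p\,\E g\log g).
\]
Jensen's inequality for the probability measure with density $f$ gives $\E f^r\ge\exp((r-1)\E f\log f)$, and similarly for $g$. As $(r-1)/r=2p$, this proves~\eqref{hc}.
\end{proof}

Call a countable family $\mathcal R$ of disjoint rectangles a \emph{partition adapted to} a set $M\subset\R^d\times\R^d$ if its union has $\nu$-measure one and each of its members lies in $M$ or in the complement of $M$. Its entropy is
\[
H(\mathcal R):=-\sum_{R\in\mathcal R}\nu(R)\log\nu(R).
\]

\begin{lemma}\label{part}
Every set $M=\{(x,y):\langle x+y,t\rangle\le b\}$ has an adapted partition with $H(\mathcal R)\le75$.
\end{lemma}

\begin{proof}
Given a rectangle $A\times B$, let $\alpha$ be a median of $\langle U,t\rangle$ given $U\in A$, and $\alpha'$ a median of $\langle V,t\rangle$ given $V\in B$. (If $\mu(A\times B)=0$, take any numbers.) If $\alpha+\alpha'\le b$, put
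\[
A':=\{x\in A:\langle x,t\rangle\le\alpha\},\qquad B':=\{y\in B:\langle y,t\rangle\le\alpha'\};
\]
otherwise use $\ge$ in both definitions. The rectangle $A'\times B'$ lies in $M$ or in its complement, and $\mu(A'\times B')\ge\mu(A\times B)/4$. Include it in $\mathcal R$ and repeat the procedure with the two remaining rectangles $(A\setminus A')\times B$ and $A'\times(B\setminus B')$.

Starting from $\R^d\times\R^d$, after $k$ rounds we are left with a family $\mathcal G_k$ of $2^k$ rectangles of total $\mu$-measure at most $(3/4)^k$. By Lemma~\ref{hyper} with $r\le7/6$ and by H\"older's inequality,
\[
\sum_{R\in\mathcal G_k}\nu(R)^{7/8}\le\sum_{R\in\mathcal G_k}\mu(R)^{3/4}
\le2^{k/4}\Big(\frac34\Big)^{3k/4}=\Big(\frac{27}{32}\Big)^{k/4}.
\]
In particular the $\nu$-measure of what is left tends to zero, so $\mathcal R$ is an adapted partition. Each member of each $\mathcal G_k$ contributes one subrectangle to $\mathcal R$, and $-x\log x\le3x^{7/8}$ on $[0,1]$. Therefore
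\[
H(\mathcal R)\le3\sum_{k\ge0}(27/32)^{k/4}\le75.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rare}]
Let $P\in\mathcal P_m$ and $M:=\{(x,y):x+y\in P\}$. Apply Lemma~\ref{part} to each of the $m$ inequalities defining $P$. Intersections of rectangles are rectangles, so the common refinement $\mathcal R$ of the $m$ partitions is adapted to $M$. By subadditivity of entropy, $H(\mathcal R)\le75m$. Lemma~\ref{hyper} and the inequality $x-x^r\le-(r-1)x\log x$ now give
\[
\nu(M)-\mu(M)\le\sum_{R\in\mathcal R,\ R\subset M}\big(\nu(R)-\nu(R)^r\big)\le(r-1)H(\mathcal R)\le175\,mp,
\]
because $r-1=2pr\le7p/3$. The same argument applies to the complement of $M$, so $|\nu(M)-\mu(M)|\le175\,mp$.

Put $T_k:=\sum_ie_k(Y_i)$. The sum $x+y$ is distributed as $T_0$ under $\nu$ and as $T_1$ under $\mu$. We have thus shown that $\rho_m(T_0,T_1)\le175\,mp$. Apply this result to the $2^kn$ independent summands of $T_k$, each of which is non-zero with probability at most $2^{-k}p$. It yields
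\[
\rho_m(T_k,T_{k+1})\le175\,m\,2^{-k}p.
\]
Summation over $k\ge0$, together with~\eqref{thin}, completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{gauss}}\label{secgauss}
After scaling and rotation we may assume that $\tau=1/2$ and that $X$ has covariance matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, possibly singular. Fix $q\ge2$ and a standard Gaussian vector $Z_0$ independent of everything else. For $0\le\theta\le\pi/2$ put
\begin{align*}
W_\theta&:=Y+X\cos\theta+Z\sin\theta+\sqrt q\,Z_0,\\
w_\theta&:=\E[Z\cos\theta-X\sin\theta\mid W_\theta].
\end{align*}
Thus $w_\theta$ is the mean velocity of $W_\theta$ given its position.

\begin{lemma}\label{speed}
There is a continuous function $v>0$ on $[0,\pi/2]$ such that
\[
\|w_\theta\|_q\le v(\theta)\quad\text{for all }\theta,\qquad
\Lambda:=\int_0^{\pi/2}v(\theta)\,d\theta\le c_dq.
\]
\end{lemma}

\begin{proof}
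Fix $\theta$ and write $W=W_\theta$. The Gaussian vector $\Gamma:=Z\sin\theta+\sqrt q\,Z_0$ has covariance matrix
\[
C=\operatorname{diag}(\gamma_1^2,\dots,\gamma_d^2),\qquad\gamma_j:=(q+\sigma_j^2\sin^2\theta)^{1/2}.
\]
Denote its density by $\varphi$. Let $X_i'$ be a conditionally independent copy of $X_i$ given $Y_i$, chosen so that the triples $(X_i,X_i',Y_i)$ are independent of each other and of $(Z,Z_0)$. The vectors $D_i:=X_i-X_i'$ are independent and symmetric, $|D_i|\le1$, and $\sum_i\E D_iD_i^{\top}=2\Sigma$. Put
\[
h_i:=\frac12\log\frac{\varphi(\Gamma)}{\varphi(\Gamma+D_i\cos\theta)}
=\frac{\cos\theta}2\langle D_i,C^{-1}\Gamma\rangle+\frac{\cos^2\theta}4\langle D_i,C^{-1}D_i\rangle.
\]
We claim that
\begin{equation}\label{tanh}
\E[X_i\mid W]=\E[D_i\mid W]=\E[D_i\tanh h_i\mid W].
\end{equation}
The first equality holds because the conditional mean of $X_i'$ given $\Gamma$ and all the pairs $(X_k,Y_k)$ is $\E[X_i'\mid Y_i]=0$. For the second, take a bounded Borel function $f$ and integrate over $\Gamma$ first:
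\[
\E\big[f(W)D_i(1-\tanh h_i)\big]=\int_{\R^d}f(x)\,\E\Big[D_i\,\frac{2\varphi_0\varphi_1}{\varphi_0+\varphi_1}\Big]\,dx,
\]
where
\[
\varphi_0:=\varphi(x-Y-X\cos\theta),\qquad\varphi_1:=\varphi(x-Y-(X-D_i)\cos\theta).
\]
Exchanging $X_i$ and $X_i'$ preserves the joint distribution, swaps $\varphi_0$ and $\varphi_1$, and changes the sign of $D_i$. So the inner expectation is zero, which proves~\eqref{tanh}.

Let $\E'$ denote conditional expectation given $\Gamma$. Gaussian regression and the symmetry of the $D_i$ give, respectively,
\[
\E'Z=\sin\theta\,\Sigma C^{-1}\Gamma,\qquad\sum_i\E'[D_ih_i]=\cos\theta\,\Sigma C^{-1}\Gamma.
\]
Also $\E[Z\mid W]=\E[\E'Z\mid W]$, since $(Z,\Gamma)$ is independent of $(X,Y)$. Together with~\eqref{tanh}, this shows that $w_\theta=\E[I-J\mid W]$, where
\begin{align*}
I&:=\sin\theta\sum_i\E'\big[D_i(h_i-\tanh h_i)\big],\\
J&:=\sin\theta\sum_i\big(D_i\tanh h_i-\E'[D_i\tanh h_i]\big).
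\end{align*}
In particular, $\|w_\theta\|_q\le\|I\|_q+\|J\|_q$.

Let $K:=1+|C^{-1/2}\Gamma|$ and $l\in\{2,3\}$. The vector $C^{-1/2}\Gamma$ is standard Gaussian, so $\|K^l\|_q\le c_dq^{l/2}$. The coordinates of $D_i$ satisfy $|D_{ij}|\le1\le\gamma_j$. It follows that $|h_i|\le K\cos\theta\sum_j|D_{ij}|/\gamma_j$ and $\sum_i\E|D_{ij}|^l\le2\sigma_j^2$, whence
\begin{equation}\label{mom}
\sum_i\E'|h_i|^l\le c_dK^l\cos\theta\sum_{j=1}^d\frac{\sigma_j^2}{\gamma_j^l}.
\end{equation}
Since $|h-\tanh h|\le|h|^3$, the case $l=3$ gives
\[
\|I\|_q\le c_dq^{3/2}\psi(\theta),\qquad
\psi(\theta):=\sum_{j=1}^d\frac{\sigma_j^2\sin\theta\cos\theta}{\gamma_j^3}=-\frac d{d\theta}\sum_{j=1}^d\frac1{\gamma_j}.
\]

To bound the $j$th coordinate $J_j$ of $J$, note that given $\Gamma$ the variables $\zeta_i:=\sin\theta\,D_{ij}\tanh h_i$ are independent and $|\zeta_i|\le\min\{1,|h_i|\sin\theta\}$. As $\sigma_k^2\sin^2\theta\le\gamma_k^2$ for all $k$, the case $l=2$ of~\eqref{mom} gives $\sum_i\E'\zeta_i^2\le c_dK^2$. From $\exp(x)\le1+x+x^2$ for $|x|\le1$ we obtain
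\[
\E'\exp(\pm J_j)\le\exp\Big(\sum_i\E'\zeta_i^2\Big),\qquad\text{so}\qquad\E\exp(|J_j|-c_dK^2)\le2.
\]
Since $x_+^q\le q^q\exp(x)$, where $x_+:=\max\{x,0\}$, it follows that
\[
\|J_j\|_q\le2q+c_d\|K^2\|_q\le c_dq.
\]
We may therefore take $v:=c_d(q+q^{3/2}\psi)$. The bound on $\Lambda$ holds because $\int_0^{\pi/2}\psi(\theta)\,d\theta\le d/\sqrt q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{gauss}]
Let $B$ be a non-empty Borel set and $\delta(x):=\operatorname{dist}(x,B)$. Choose a smooth non-increasing function $\chi$ which equals $1$ on $(-\infty,0]$ and $0$ on $[\Lambda,\infty)$, with $|\chi'|\le2/\Lambda$. We follow a neighborhood of $B$ which grows at speed $3v$: put
\[
F_\theta:=\delta(W_\theta)-3\int_0^\theta v(t)\,dt,\qquad u(\theta):=\E\chi(F_\theta).
\]
The function $\delta$ is $1$-Lipschitz, hence differentiable almost everywhere with $|\nabla\delta|\le1$, and $W_\theta$ has a density. The difference quotients of $F_\theta$ in $\theta$ are dominated by $|X|+|Z|+3\max v$. We may thus differentiate under the expectation. Conditioning on $W_\theta$ and using Lemma~\ref{speed}, we get
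\begin{align*}
u'(\theta)&=\E\big[\chi'(F_\theta)\big(\langle\nabla\delta(W_\theta),w_\theta\rangle-3v(\theta)\big)\big]
\ge-\frac2\Lambda\,\E\big(|w_\theta|-3v(\theta)\big)_+\\
&\ge-\frac2\Lambda\,\frac{\E|w_\theta|^q}{(3v(\theta))^{q-1}}\ge-6\cdot3^{-q}\,\frac{v(\theta)}\Lambda.
\end{align*}
Integration over $\theta$ gives
\[
\P[W_0\in B]\le u(0)\le u(\pi/2)+6\cdot3^{-q}\le\P[W_{\pi/2}\in B^{4\Lambda}]+6\cdot3^{-q}.
\]
Running the path backwards gives the same inequality with $W_0$ and $W_{\pi/2}$ interchanged.

These two vectors differ from $X+Y$ and $Z+Y$, respectively, by $\sqrt q\,Z_0$, and
\[
\P[|\sqrt q\,Z_0|\ge q]\le\exp(-q/4)\,\E\exp(|Z_0|^2/4)=2^{d/2}\exp(-q/4).
\]
Hence
\[
\pi_{4\Lambda+2q}(X+Y,Z+Y)\le(6+2^{1+d/2})\exp(-q/4).
\]
By Lemma~\ref{speed} we have $4\Lambda+2q\le c_d'q$, with $c_d'$ depending only on $d$. For $\lambda\ge2c_d'$ the proposition follows on taking $q=\lambda/c_d'$. For smaller $\lambda$ it is trivial once $c_d$ is large enough.
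\end{proof}

\end{document}
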